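# Lower Bounds for Gradient Play and Its Accelerations in Distributed Nash Equilibrium Seeking over Sparse Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how fast the distributed gradient play algorithm GRANE and its accelerations can converge in strongly monotone games with $n$ players. Let $\gamma$ be the Lipschitz constant of the individual partial gradients divided by the monotonicity constant. Let $\Phi$ be the Frobenius norm of the pseudoinverse of the network Laplacian. On every sufficiently large network with link weights bounded below, we prove that the worst-case time constant is at least of order $n\gamma^2\Phi/\log^4 n$, provided that $\gamma$ exceeds a multiple of $\log^3 n$. The bound holds for quadratic games and for every step size and common gain. It applies to GRANE, Acc-GRANE, the extragradient method on the augmented game mapping, and the later proximal-point and accelerated direct methods with constant parameters. Conversely, we show that GRANE attains the time constant $O(n\gamma^2\Phi)$ on every connected network. This holds for all $\gamma$ in unconstrained games, and for sufficiently large $\gamma$ and feasible initial estimates in constrained games. Thus, in these regimes, none of the above accelerations improves on well-tuned GRANE by more than a polylogarithmic factor in the worst case. On tori and bounded-degree expanders the bounds agree up to constants.

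## I. Introduction

In many networked systems the cost of each agent depends on the actions of all agents, while messages can be sent to neighbors only. To reach a Nash equilibrium, each agent keeps an estimate of the joint action and combines gradient steps with averaging. This paper concerns the best geometric rate that the standard procedures of this kind can guarantee.

Tatarenko, Shi and Nedić [1] reformulate the problem as a variational inequality for an *augmented game mapping*. This mapping is the sum of a Laplacian term and the partial gradients multiplied by a gain. The projected gradient method for the inequality is called GRANE, and the method of [2] applied to it is called Acc-GRANE. For weakly coupled games, [1] states that Acc-GRANE needs $O(n\gamma+\gamma_{\mathcal G})$ iterations per digit of accuracy, where $\gamma$ and $\gamma_{\mathcal G}$ are the condition numbers of the game and of the graph. For general strongly monotone games only GRANE is covered, with a bound of order $n^6\gamma^6$ even before the graph is taken into account (see [3]). The work [1] leaves open whether its factor $n$ is necessary and how to accelerate without weak coupling.

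Several works have improved these guarantees. Restricted monotonicity of the augmented mapping is analyzed in [4]. For unconstrained gradient play, [3] obtains a bound of order $n^3\gamma^4$. Quadratic dependence on $\gamma$ is achieved by the proximal-point method of [5], the projected gradient scheme of [6], and the accelerated direct method of [7]. On the class of games in [1], the bounds of [5], [6] amount to $n^2\gamma^2$ divided by the spectral gap. All these results are upper bounds. We are not aware of a lower bound that determines the joint effect of $n$, $\gamma$ and the graph on any of these methods.

Our contributions are as follows. Let $0<\theta_2\le\dots\le\theta_n$ be the nonzero eigenvalues of the Laplacian. We show that the relevant quantity is
$$
n\gamma^2\Phi,\qquad \Phi=\Big(\sum_{l=2}^n\theta_l^{-2}\Big)^{1/2}.
$$

Firstly, we consider networks with link weights bounded below and $\gamma$ above a polylogarithmic threshold. For every gain above an explicit value, we construct a strongly monotone quadratic game whose augmented mapping has a purely imaginary eigenvalue. Smaller gains are slow already in a decoupled game. This gives the lower bound $n\gamma^2\Phi$, up to a factor $O(\log^4 n)$, for GRANE, Acc-GRANE and the methods of [5]–[7] with constant parameters and a common gain. In particular, the additive estimate of [1] cannot extend to general strongly monotone games.

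Secondly, we prove the upper bound $O(n\gamma^2\Phi)$ for GRANE itself. In constrained games this requires large $\gamma$ and feasible initial estimates. Since $\Phi\le\sqrt n/\theta_2$, the bound improves on $n^2\gamma^2/\theta_2$ by a factor of order at least $\sqrt n$ on every graph, and of order $n$ on a cycle.

Deriving lower bounds for stationary methods from the location of eigenvalues is a known approach in centralized optimization and games [8]–[10]. The new task here is to produce a prescribed eigenvalue on a prescribed network. That the whole Laplacian spectrum can matter more than the spectral gap was shown for decentralized stochastic optimization in [11], through a different mechanism.

Section II describes the games and algorithms. Section III constructs the hard games. Section IV proves the lower and upper bounds. Section V evaluates them on standard networks, and Section VI concludes.

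**Notations.** We write $[n]=\{1,\dots,n\}$. The norm $\|\cdot\|$ is Euclidean for vectors and Frobenius for matrices, real or complex. The entrywise product is $\circ$, the imaginary unit is $\mathrm i$, and $e_j$ is the $j$th coordinate vector. The matrix $\mathrm{Diag}(g)$ is diagonal with diagonal $g$. In any dimension, $\Pi$ is the orthogonal projection onto $\mathbf 1^\perp$. The submatrix of $G$ with rows $U$ and columns $V$ is $G_{UV}$.

## II. Nash Equilibrium Seeking

### A. Problem Formulation

Player $i\in[n]$, $n\ge2$, chooses an action in a closed interval $\Omega_i\subseteq\mathbb R$. Her cost $J_i$ is convex and continuously differentiable in her own action. Let $\Omega=\prod_i\Omega_i$, and let $F=(F_1,\dots,F_n)$, $F_i=\nabla_iJ_i$, be the game mapping.

**Assumption 1.** The game has a Nash equilibrium $x^*$, and for all $x,y\in\mathbb R^n$ and $i\in[n]$,
$$
|F_i(x)-F_i(y)|\le L\|x-y\|,\qquad \langle F(x)-F(x^*),x-x^*\rangle\ge\mu\|x-x^*\|^2 .
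$$
We set $\gamma=L/\mu\ge1$.

As in [1], [3], [7], the constant $L$ refers to a single partial gradient. The Lipschitz constant of $F$ may be of order $\sqrt nL$.

**Assumption 2.** The mixing matrix $W=[w_{ij}]$ is symmetric and nonnegative, $W\mathbf 1=\mathbf 1$, and its graph is connected.

The Laplacian $\mathcal L=I-W$ has eigenvalues $0=\theta_1<\theta_2\le\dots\le\theta_n\le2$ and orthonormal eigenvectors $\psi_l$. Let $G=\mathcal L^\dagger$ be its pseudoinverse, and define
$$
\Phi=\|G\|,\qquad r_i=\|Ge_i\|,\qquad M=1+\log_2\frac{\sqrt n\,\max_ir_i}{\Phi}.
$$
Then $\Phi\ge1/\theta_2\ge1/2$ and $1\le M\le1+\frac12\log_2n$. If all $r_i$ are equal, then $M=1$.

The next assumption is used only for the lower bounds.

**Assumption 3.** Every link has weight at least $w>0$, and $n\ge8/w$.

It implies that degrees are at most $1/w$ and that $\theta_n\ge w$. It holds with a constant $w$ for Metropolis weights on any large graph of bounded degree.

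### B. Algorithms and Their Time Constants

The $i$th row $x_{(i)}$ of a matrix $\mathbf x\in\mathbb R^{n\times n}$ is player $i$'s estimate of the joint action. Put $\mathbf x^*=\mathbf 1(x^*)^T$. For a gain $\alpha>0$, the augmented mapping of [1] is
$$
\mathbf F_a(\mathbf x)=\mathcal L\mathbf x+\alpha\tilde{\mathbf F}(\mathbf x),\qquad
\tilde{\mathbf F}(\mathbf x)=\mathrm{Diag}\big(F_1(x_{(1)}),\dots,F_n(x_{(n)})\big).
$$
Let $\mathcal P$ project each diagonal entry onto the corresponding action set. GRANE with step size $h$ is
$$
\mathbf x^{k+1}=\mathcal P\{\mathbf x^k-h\mathbf F_a(\mathbf x^k)\}.\tag{1}
$$

Acc-GRANE has parameters $0<\mu_a\le L_a$, which we allow to be chosen freely. With $\lambda^0=1$, $S^k=\sum_{t\le k}\lambda^t$ and $\lambda^{k+1}=S^k\mu_a/L_a$, it starts from $\mathbf y^0$ and computes
$$
\mathbf x^k=\mathcal P\Big\{\frac1{S^k}\sum_{t\le k}\lambda^t\Big(\mathbf y^t-\frac{\mathbf F_a(\mathbf y^t)}{\mu_a}\Big)\Big\},\qquad
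\mathbf y^{k+1}=\mathcal P\Big\{\mathbf x^k-\frac{\mathbf F_a(\mathbf x^k)}{L_a}\Big\}.\tag{2}
$$
Its output is $\tilde{\mathbf y}^k=\sum_{t\le k}\lambda^t\mathbf y^t/S^k$.

With $Q=(I+W)/2$, the proximal-point method of [5] is
$$
\mathbf x^{k+1}=\mathcal P\{Q\mathbf x^k-\tfrac\alpha2\tilde{\mathbf F}(\mathbf x^{k+1})\}.\tag{3}
$$
The accelerated direct method of [7], with constant parameters $\alpha>0$ and $\kappa\in[0,1]$, sets $\mathbf x^1=W\mathbf x^0$ and
$$
\mathbf x^{k+1}=\mathcal P\big\{W\mathbf x^k-\alpha\tilde{\mathbf F}(W\mathbf x^k)-\alpha\kappa\big(\tilde{\mathbf F}(\mathbf x^k)-\tilde{\mathbf F}(W\mathbf x^{k-1})\big)\big\}.\tag{4}
$$
For $\kappa=0$ this is the iteration of [6].

**Definition 1.** Fix a game and an algorithm with its parameters. The *time constant* $T\in[0,\infty]$ is the infimum of all $t>0$ for which there is $C$ such that the outputs satisfy
$$
\|\mathbf x^k-\mathbf x^*\|\le Ce^{-k/t}\|\mathbf x^0-\mathbf x^*\|
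$$
for all $k$ and all initial matrices with rows in $\Omega$.

**Definition 2.** A *test game* has $\Omega=\mathbb R^n$ and costs
$$
J_i(x)=\mu x_i^2+x_i\sum_{j\ne i}A_{ij}x_j ,
$$
where $A_{ii}=2\mu$, $A+A^T\succeq2\mu I$, and each row of $A$ has norm at most $L$.

A test game has $F(x)=Ax$ and $x^*=0$. It is $\mu$-strongly monotone and satisfies Assumption 1.

**Remark 1.** Our lower bounds for (1)–(4) also hold with $\Omega_i=[-1,1]$. Indeed, if the constrained iteration has a finite time constant, its projections are inactive for all sufficiently small initial matrices. By linearity, the unconstrained iteration then satisfies the same estimate.

## III. Spectrum of the Augmented Mapping

### A. A Large Off-Diagonal Block of the Pseudoinverse

We first select two groups of players. Their block of $G$ must carry a substantial part of $\Phi$, even after its row and column means are removed.

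**Lemma 1.** Under Assumptions 2 and 3, there are disjoint sets $U,V\subset[n]$ with $|U|=|V|=p\ge2$, and numbers $\rho,\delta$, such that
$$
\max_{i\in U\cup V}r_i\le\rho,\qquad \sqrt p\,\rho\ge\Phi,\qquad \|\Pi G_{UV}\Pi\|=\delta\sqrt p\,\rho,\qquad \frac cM\le\delta\le1,
$$
where $c>0$ depends only on $w$.

*Proof.* In this proof $c$ and $C$ denote positive constants depending only on $w$. Write
$$
\Delta(i,i',j,j')=(e_i-e_{i'})^TG(e_j-e_{j'}).
$$

(i) *Choice of a scale.* Let $B_i$ be the ball of radius two around $i$ in the graph. Then $|B_i|\le D:=2/w^2$, so the numbers $\tilde r_i=\max_{j\in B_i}r_j$ satisfy $\sum_i\tilde r_i^2\le D\Phi^2$. With $r_*=\Phi\sqrt{D/n}$, put
$$
S_0=\{i:\tilde r_i\le2r_*\},\qquad S_l=\{i:2^lr_*<\tilde r_i\le2^{l+1}r_*\},\quad l\ge1 .
$$
We have $|S_0|\ge3n/4$ and $|S_l|\le n4^{-l}$. At most $M$ of these sets are nonempty.

Let $\pi$ be the uniform probability vector on $S_0$, and let $G'_{ij}=(e_i-\pi)^TG(e_j-\pi)$. Then $G'\succeq0$ and $\Pi G'\Pi=G$. Write $G'=Y^TY$, and let $Y_l$ consist of the columns of $Y$ indexed by $S_l$. We get
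$$
\Phi\le\|G'\|=\Big\|\sum_lY_lY_l^T\Big\|\le\sum_l\|G'_{S_lS_l}\|.
$$
Hence some $S=S_l$ has $\|G'_{SS}\|\ge\Phi/M$. Put $q=|S|$, so that $q\le|S_0|$.

The entry $G'_{ij}$ is the mean of $\Delta(i,i',j,j')$ over $i',j'\in S_0$. By Jensen's inequality, the mean of $\Delta^2$ over $S\times S_0\times S\times S_0$ is at least $\Phi^2/(Mq)^2$. Averaging over pairs of $q$-element subsets of $S_0$, we find such subsets $S',S''$ with
$$
\operatorname*{mean}_{S\times S'\times S\times S''}\Delta^2\ge\frac{\Phi^2}{M^2q^2}.\tag{5}
$$

Let $Z_0$ be $S\cup S'\cup S''$, enlarged within $S_0$ if necessary to have $\lceil4/w\rceil$ elements. Put $Z=\bigcup_{i\in Z_0}B_i$ and $N=|Z|$. Since $2^l\le\sqrt{n/q}$,
$$
4/w\le N\le Cq,\qquad \max_{i\in Z}r_i\le2^{l+1}r_*\le C\Phi/\sqrt q.\tag{6}
$$

(ii) *Removal of the diagonal.* By orthogonal projection in the space of symmetric matrices,
$$
G_{ZZ}=H+\mathrm{Diag}(d)+a\mathbf 1^T+\mathbf 1a^T,
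$$
where $H$ is symmetric with zero diagonal and zero row sums. Extend $H$ by zeros to an $n\times n$ matrix.

For $i\in Z_0$ choose a neighbor $j$. Its closed neighborhood lies in $Z$ and has at most $1+1/w<N$ elements. Choose $t\in Z$ outside this neighborhood. Both $\mathcal Le_j$ and $e_i-e_t$ are supported on $Z$ and sum to zero. As $\mathcal LG=\Pi$,
$$
0=e_j^T\mathcal LG(e_i-e_t)=e_j^T\mathcal LH(e_i-e_t)-w_{ij}d_i .
$$
Thus $w|d_i|\le\sqrt2\|e_j^T\mathcal LH\|$. Each $j$ is chosen at most $1/w$ times, and so
$$
\sum_{i\in Z_0}d_i^2\le2w^{-3}\|\mathcal LH\|^2\le8w^{-3}\|H\|^2.
$$
The terms containing $a$ cancel in $\Delta$. Therefore the left side of (5) is at most $16q^{-2}\big(\|H\|^2+\sum_{i\in Z_0}d_i^2\big)$. It follows that $\|H\|\ge c\Phi/M$.

(iii) *Splitting into two groups.* Let $i,i',j,j'$ be uniformly random distinct elements of $Z$. Then $\Delta=H_{ij}-H_{ij'}-H_{i'j}+H_{i'j'}$. Put $\bar h=\|H\|^2/(N(N-1))$. The zero row sums give
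$$
\mathbb EH_{ij}^2=\bar h,\qquad \mathbb EH_{ij}H_{ij'}=-\frac{\bar h}{N-2},\qquad \mathbb EH_{ij}H_{i'j'}=\frac{2\bar h}{(N-2)(N-3)}.
$$
Every cross term in $\mathbb E\Delta^2$ is therefore nonnegative, and $\mathbb E\Delta^2\ge4\bar h$.

Choose disjoint $U,V\subset Z$ of size $p=\lfloor N/2\rfloor\ge2$ uniformly at random. Then
$$
\mathbb E\|\Pi G_{UV}\Pi\|^2=\frac1{4p^2}\,\mathbb E\sum_{i,i'\in U}\ \sum_{j,j'\in V}\Delta^2\ge(p-1)^2\bar h\ge\frac{\|H\|^2}{20}.
$$
Fix $U,V$ attaining at least this value, and let $\rho=\max\{\Phi/\sqrt p,\ \max_{i\in Z}r_i\}$. By (6), $\Phi\le\sqrt p\rho\le C\Phi$, which gives $\delta\ge c/M$. Finally, $\|G_{UV}\|\le\sqrt p\rho$ gives $\delta\le1$. ∎

### B. Games with a Prescribed Oscillation

The hard game has two main skew-symmetric couplings between $U$ and $V$. The first makes the joint action rotate in a plane. The second vanishes on that plane, so under full information it would not affect the rotation. Over the network, however, player $i$ sees action $j$ with a lag determined by $G_{ij}$. The second coupling turns these lags into an outward force that cancels the strong monotonicity.

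The next lemma makes this cancellation exact. The complex parameters $s$ and $m$ let us treat all algorithms at once.

**Lemma 2.** Let Assumptions 2 and 3 hold and let $\beta\ge1$. There are constants $C_1,C_2$, depending only on $w$ and $\beta$, with the following property. Suppose $\gamma\ge C_2M^3$, and put
$$
\alpha_0=\frac{C_1M^4\mu}{L^2\Phi}.\tag{7}
$$
Then there is $\nu\in(0,1/\beta]$ such that, whenever $s,m\in\mathbb C$ satisfy
$$
|s|=\nu,\qquad |s-\mathrm i\nu|\le\beta\nu^2,\qquad |m|\le\frac1{\alpha_0},\qquad |\mathrm{Re}(sm)|\le\frac{\beta\nu^2}{\alpha_0},\tag{8}
$$
there are a test game, a nonzero $g\in\mathbb C^n$ and a matrix $\mathbf X\in\mathbb C^{n\times n}$ with
$$
(sI+\mathcal L)\mathbf X=-\mathrm{Diag}(g),\qquad \tilde{\mathbf F}(\mathbf X)=m\,\mathrm{Diag}(g).\tag{9}
$$

*Proof.* (i) *Parameters.* Take $U,V,p,\rho,\delta$ from Lemma 1. Let $\varepsilon>0$ be a small absolute constant, to be fixed below. Choose $C_1,C_2$ so that
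$$
\gamma\ge\frac{\beta}{\varepsilon\delta^3},\qquad \frac1{\alpha_0}\le\frac{\varepsilon\delta^4\Phi L^2}{\beta\mu}.
$$
Set
$$
\nu=\frac{16}{n\gamma\delta^2\rho},\qquad t=\frac L{8\rho},\qquad \omega=-n\,\mathrm{Im}(sm).
$$
Then $n\nu t\delta^2\rho^2=2\mu$. From $1/2\le1/\theta_2\le\Phi\le\sqrt p\rho$, $p\le n/2$ and (8) we obtain
$$
\begin{gathered}
n\nu\rho\le16\varepsilon\delta,\qquad \nu/\theta_2\le16\varepsilon\delta,\qquad \beta\nu\le32\varepsilon\delta,\\
|\omega|\le16\varepsilon\delta^2\sqrt pL,\qquad n|\mathrm{Re}(sm)|\le256\varepsilon\mu .
\end{gathered}\tag{10}
$$

Write
$$
(sI+\mathcal L)^{-1}=\frac{\mathbf 1\mathbf 1^T}{ns}+G_s,\qquad G_s=\sum_{l\ge2}\frac{\psi_l\psi_l^T}{\theta_l+s}.
$$
For small $\varepsilon$ we have $|\theta_l+s|\ge\theta_l/2$. Hence the rows of $G_s$ and of $G_s-G$ indexed by $U\cup V$ have norms at most $2\rho$ and $2\nu\rho/\theta_2$, respectively.

Let $u=\mathbf 1_U/\sqrt p$, $v=\mathbf 1_V/\sqrt p$, $g=u+\mathrm iv$, and $\mathbf X=-(sI+\mathcal L)^{-1}\mathrm{Diag}(g)$. For a game with matrix $A$, condition (9) is equivalent to
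$$
\mathcal E(A):=nsm\,g+Ag+ns(A\circ G_s)g=0.\tag{11}
$$
If $K$ is supported on $(U\cup V)^2$, the Cauchy–Schwarz inequality gives, for any matrix $H$,
$$
\|(K\circ H)g\|\le\frac{\|K\|}{\sqrt p}\max_{i\in U\cup V}\|e_i^TH\|.\tag{12}
$$

(ii) *An approximate solution.* Let $K_0=uv^T-vu^T$, so that $K_0g=\mathrm ig$. Let $K_1$ be the skew-symmetric matrix whose $(U,V)$ block is $\Pi G_{UV}\Pi$ and which vanishes outside the $(U,V)$ and $(V,U)$ blocks. Then $K_1g=0$, $\|K_1\|=\sqrt{2p}\,\delta\rho$, and the rows of $K_1$ have norm at most $2\rho$.

The matrix $K_1\circ G$ is skew-symmetric, and $u^T(K_1\circ G)v=\|\Pi G_{UV}\Pi\|^2/p=\delta^2\rho^2$. Thus
$$
(K_1\circ G)g=\mathrm i\delta^2\rho^2g+e,
$$
where $e$ is supported on $U\cup V$ and orthogonal to $u$ and $v$. By (12), $\|e\|\le\sqrt2\delta\rho^2$.

Write $-\mathrm in\nu te=b'+\mathrm ib''$ with real $b',b''$, and put
$$
K_2=b'u^T-ub'^T+b''v^T-vb''^T.
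$$
Then $K_2g=-\mathrm in\nu te$ and $\|K_2\|\le4\mu/\delta$. By construction,
$$
2\mu g+K_2g+\mathrm in\nu t(K_1\circ G)g=0 .
$$
Consequently, the matrix $A_0=2\mu I+\omega K_0+tK_1+K_2$ satisfies
$$
\mathcal E(A_0)=n\,\mathrm{Re}(sm)\,g+ns\big((2\mu I+\omega K_0+K_2)\circ G_s\big)g+nt\big(K_1\circ(sG_s-\mathrm i\nu G)\big)g .
$$

This vector is supported on $U\cup V$, and in its second term $I$ may be restricted to $U\cup V$. By (10) and (12), the three terms have norms at most
$$
256\sqrt2\,\varepsilon\mu,\qquad
\frac{32}{\gamma\delta^2}\Big(2\sqrt2\mu+16\sqrt2\varepsilon\delta^2L+\frac{4\mu}\delta\Big),\qquad
\frac{2\sqrt2\mu}{\delta}\Big(\frac{2\nu}{\theta_2}+\beta\nu\Big).
$$
Each is at most an absolute constant times $\varepsilon\mu$. So $y=\mathcal E(A_0)$ has $\|y\|\le\mu/3$ when $\varepsilon$ is small.

(iii) *An exact solution.* We correct $A_0$ row by row. For $i\in U\cup V$ and real unknowns $a_i,a_i'$, set
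$$
E_{ij}=\frac{a_i\sqrt p}{|U\setminus\{i\}|}\quad(j\in U\setminus\{i\}),\qquad
E_{ij}=\frac{a_i'\sqrt p}{|V\setminus\{i\}|}\quad(j\in V\setminus\{i\}).
$$
All other entries of $E$ are zero. On these rows $|ns(G_s)_{ij}|\le2n\nu\rho\le1/4$. Hence the $i$th equation of $\mathcal E(A_0+E)=0$ reads
$$
a_i(1+\xi_i)+\mathrm ia_i'(1+\xi_i')=-y_i,
$$
where $\xi_i,\xi_i'$ do not depend on the unknowns and have modulus at most $1/4$.

The left side is a real-linear map of $(a_i,a_i')\in\mathbb R^2\cong\mathbb C$. It differs from the identity by at most $\sqrt2/4$ in operator norm. There is thus a solution with $a_i^2+a_i'^2\le4|y_i|^2$. Since $p\ge2$, we get $\|E\|^2\le8\|y\|^2\le\mu^2$.

The matrix $A=A_0+E$ satisfies (11) and has diagonal entries $2\mu$. As $K_0,K_1,K_2$ are skew-symmetric, $A+A^T\succeq2\mu I$. Its rows have norm at most
$$
3\mu+\frac{|\omega|}{\sqrt p}+\frac L4+\frac{4\mu}\delta\le L
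$$
for small $\varepsilon$. So $A$ defines a test game. ∎

**Theorem 1.** Let Assumptions 2 and 3 hold, let $\gamma\ge C_2M^3$, and take $\alpha_0$ from Lemma 2 with $\beta=1$.

1. For every $\alpha\ge\alpha_0$, the augmented mapping of some test game has a nonzero purely imaginary eigenvalue. It is therefore not restricted strongly monotone in any inner product.
2. For every $\alpha<\alpha_0$, there is a test game in which the Lipschitz constant of $\mathbf F_a$ divided by its restricted monotonicity constant is at least $wn\gamma^2\Phi/(2C_1M^4)$.

*Proof.* If $\langle\mathbf F_a(\mathbf x),\mathbf x\rangle\ge\mu_a\langle\mathbf x,\mathbf x\rangle$ for all $\mathbf x$ in some inner product, then every eigenvalue of $\mathbf F_a$ has real part at least $\mu_a$.

For the first claim, use Lemma 2 with $s=\mathrm i\nu$ and $m=1/\alpha$. By (9), $\mathbf F_a(\mathbf X)=-s\mathbf X$.

For the second claim, take $A=2\mu I$. Then $\mathbf F_a$ acts on column $j$ as the positive semidefinite matrix $\mathcal L+2\alpha\mu e_je_j^T$. Its extreme eigenvalues satisfy
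$$
\zeta_{\max}\ge\theta_n\ge w,\qquad 0\le\zeta_{\min}\le2\alpha\mu/n,\tag{13}
$$
where the last bound is the Rayleigh quotient at $\mathbf 1$. ∎

## IV. Convergence Rates of Gradient Algorithms

### A. Lower Bound for Methods Based on the Augmented Mapping

An imaginary eigenvalue does not by itself prevent an accelerated method from converging. We therefore use the freedom in $s$ provided by Lemma 2. The argument applies to the following class.

**Definition 3.** Let $b\ge2$. A method is *$b$-regular with step size $h>0$* if two conditions hold. First, on unconstrained linear problems its $k$th output is $\pi_k(\mathbf F_a)$ applied to the initial matrix, for real polynomials $\pi_k$ that do not depend on the game. Second, the growth factor $\sigma(\zeta)=\limsup_k|\pi_k(\zeta)|^{1/k}$ satisfies
$$
\sigma(\zeta)\ge1\ \text{ for real }\zeta\ge b/h,\qquad
\sigma(\zeta)\ge|1-h\zeta|-b|h\zeta|^2\ \text{ for }|h\zeta|\le1/b .
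$$

**Lemma 3.** GRANE, the extragradient method applied to $\mathbf F_a$, and Acc-GRANE are $2$-regular for all values of their parameters.

*Proof.* For the first two methods, $\pi_k(\zeta)$ equals $(1-h\zeta)^k$ and $(1-h\zeta+h^2\zeta^2)^k$, and the claim is immediate.

For (2), put $h=1/L_a$ and $\tau=\lambda^{k+1}/S^{k+1}=\mu_a/(\mu_a+L_a)\le1/2$. On an eigenvector with eigenvalue $\zeta$,
$$
\mathbf x^{k+1}=\big[1-\tau+\tau(1-\zeta/\mu_a)(1-h\zeta)\big]\mathbf x^k=P(\zeta)\mathbf x^k,
$$
where $P(\zeta)=1-h\zeta+(1-\tau)h^2\zeta^2$. Moreover,
$$
\tilde{\mathbf y}^{k+1}-(1-\tau)\tilde{\mathbf y}^k=\tau\mathbf y^{k+1}=\tau(1-h\zeta)P(\zeta)^k(1-\zeta/\mu_a)\mathbf y^0 .
$$
So $\sigma(\zeta)\ge|P(\zeta)|$ unless $\zeta\in\{\mu_a,L_a\}$, and $|P|$ satisfies both required inequalities. The point $L_a$ lies in neither range of Definition 3. At $\zeta=\mu_a$ we have $\sigma(\zeta)=1-\tau\ge|1-h\zeta|$. ∎

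**Theorem 2.** Let Assumptions 2 and 3 hold. There are $c,C>0$, depending only on $w$ and $b$, such that the following holds for $\gamma\ge CM^3$. For every $b$-regular method, with any step size and any gain $\alpha>0$, there is a test game in which
$$
T\ge\frac{c\,n\gamma^2\Phi}{M^4}.\tag{14}
$$

*Proof.* Running the method from the real and imaginary parts of an eigenvector shows that $e^{-1/T}\ge\sigma(\zeta)$ for each eigenvalue $\zeta$ of $\mathbf F_a$, whenever $T$ is finite. If $h\ge b/w$, then (13) gives $T=\infty$ for $A=2\mu I$. So assume $h<b/w$, and take $\alpha_0,\nu$ from Lemma 2 with $\beta=2b^2/w$.

(i) Let $\alpha<\alpha_0$ and $A=2\mu I$. By (7) and (13), for $C$ large,
$$
h\zeta_{\min}\le t_0:=\frac{2bC_1M^4}{wn\gamma^2\Phi}\le\frac1{2b}.
$$
Hence $\sigma(\zeta_{\min})\ge1-2t_0\ge e^{-4t_0}$, and $T\ge1/(4t_0)$.

(ii) Let $\alpha\ge\alpha_0$. Since $bh\nu\le1/2$, we can choose $s$ with $|s|=\nu$, $\mathrm{Re}\,s=bh\nu^2$ and $\mathrm{Im}\,s>0$. Then $|s-\mathrm i\nu|\le2\,\mathrm{Re}\,s$, so (8) holds with $m=1/\alpha$. Lemma 2 gives a test game in which $-s$ is an eigenvalue of $\mathbf F_a$. Now
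$$
\sigma(-s)\ge1+h\,\mathrm{Re}\,s-bh^2\nu^2=1,
$$
and so $T=\infty$. ∎

### B. Lower Bound for the Proximal-Point and Direct Methods

**Theorem 3.** Let Assumptions 2 and 3 hold. There are $c,C>0$, depending only on $w$, such that the following holds for $\gamma\ge CM^3$. For each of the methods (3) and (4), with any $\alpha>0$ and $\kappa\in[0,1]$, some test game satisfies (14).

*Proof.* For (3) and (4), respectively, define
$$
s(z)=2(z-1),\quad m(z)=\frac1{\alpha z};\qquad\qquad
s(z)=z-1,\quad m(z)=\frac{1/\alpha-2\mu}{z}+\frac{2\kappa\mu}{z^2}.
$$
Suppose that $z$ is positive or nonreal, and that (9) holds with these values and some $g\ne0$. We claim that a finite time constant must satisfy $e^{-1/T}\ge|z|$. For (3) this holds because $z^k\mathbf X$ is a trajectory.

For (4), write $\mathbf x^{k+1}=W\mathbf x^k-\mathrm{Diag}(g^k)$, with $g^0=0$. Since $\tilde{\mathbf F}$ multiplies diagonal matrices by $2\mu$,
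$$
\mathrm{Diag}(g^k)=\alpha\tilde{\mathbf F}(W\mathbf x^k)-2\alpha\kappa\mu\,\mathrm{Diag}(g^{k-1}).
$$
The state $(W\mathbf x^k,g^{k-1})$ thus evolves linearly, and (9) says that $(W\mathbf X,g/z)$ is an eigenvector with eigenvalue $z$. Because $W$ is symmetric, the initial states $(W^2\mathbf x^0,0)$ include all states with zero second component. A left eigenvector vanishing on all of them would have the eigenvalue $-2\alpha\kappa\mu\ne z$. So some initial matrix excites the eigenvalue $z$. The state is a linear function of $(\mathbf x^k,\mathbf x^{k-1})$, and the claim follows.

Take $\alpha_0,\nu$ from Lemma 2 with $\beta=2$. As $1/\Phi\le\theta_2$, we have $\alpha_0\mu\le\theta_2/100$ for $C$ large.

(i) Let $\alpha\ge2\alpha_0$. Choose $z$ with $|z|=1$, $\mathrm{Im}\,z>0$ and $|s(z)|=\nu$. Using $\mathrm{Re}(z-1)=-|z-1|^2/2$, we find for both methods that
$$
|s-\mathrm i\nu|\le\nu^2,\qquad |m|\le\frac1\alpha+4\mu\le\frac1{\alpha_0},\qquad |\mathrm{Re}(sm)|\le2\nu^2\Big(\frac1\alpha+4\mu\Big).
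$$
Lemma 2 applies, and $T=\infty$ in the resulting game.

(ii) Let $\alpha<2\alpha_0$. Take $A=2\mu I$ and $g=e_1$. Then (9) reduces to
$$
m(z)+2\mu\big[(s(z)I+\mathcal L)^{-1}\big]_{11}=0 .
$$
For $z\in[1-8\alpha\mu/n,1)$ we have $m(z)\ge1/(2\alpha)$ and $-\theta_2<s(z)<0$. The matrix entry is therefore at least $1/(ns(z))$. It follows that the left side is positive at $z=1-8\alpha\mu/n$. It tends to $-\infty$ as $z\uparrow1$, so it has a root in between. Hence $T\ge n/(16\alpha\mu)\ge n/(32\alpha_0\mu)$, which is (14). ∎

### C. Upper Bound for GRANE

Assumption 3 is not needed in this subsection. We run (1) with
$$
h=\frac12,\qquad \alpha=\frac{\mu}{20L^2\Phi}.\tag{15}
$$
Put $\eta=\alpha/2$ and $\epsilon=\eta\mu/n=1/(40n\gamma^2\Phi)$. Then
$$
\eta L\Phi=\frac1{40\gamma},\qquad \frac{\eta L}n=\epsilon\gamma,\qquad \frac{\eta^2L^2}n\le\frac\epsilon{20},\qquad \epsilon\le\theta_2 .
$$

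Translate the actions so that $x^*=0$. The iteration has the form $\mathbf x^{k+1}=Q\mathbf x^k-\eta\,\mathrm{Diag}(g^k)$, where $g_j^k=F_j(x_{(j)}^k)$ if the projection is inactive. As in [1], [3], we separate the average row $\bar x^k$ from the disagreement $\mathbf N^k=\Pi\mathbf x^k$:
$$
\bar x^{k+1}=\bar x^k-\frac\eta ng^k,\qquad \mathbf N^{k+1}=Q\mathbf N^k-\eta\,\Pi\,\mathrm{Diag}(g^k).\tag{16}
$$
Let $q_l=1-\theta_l/2\in[0,1)$ for $l\ge2$. The next estimate uses a bound on each coordinate of $g^t$, and this is where $\Phi$ enters.

**Lemma 4.** If $\varrho>q_2$ and $|g_j^t|\le B\varrho^t$ for all $j$ and all $t<k$, then
$$
\Big\|\sum_{t<k}Q^{k-1-t}\Pi\,\mathrm{Diag}(g^t)\Big\|\le B\varrho^k\Big(\sum_{l\ge2}(\varrho-q_l)^{-2}\Big)^{1/2}.
$$

*Proof.* Multiply the sum on the left by $\psi_l^T$. For $l=1$ the result is zero. For $l\ge2$ its $j$th entry is $\psi_l(j)\sum_{t<k}q_l^{k-1-t}g_j^t$, which has modulus at most $|\psi_l(j)|B\varrho^k/(\varrho-q_l)$. Summing the squares over $j$ and $l$ gives the result. ∎

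**Theorem 4.** Let Assumptions 1 and 2 hold and let $\Omega=\mathbb R^n$. Then GRANE with the parameters (15) has $T\le160\,n\gamma^2\Phi$.

*Proof.* Let $\varrho=1-\epsilon/4$ and $B=\max\{\|\bar x^0\|,8\gamma\|\mathbf N^0\|\}$. We show by induction that
$$
\|\bar x^k\|\le B\varrho^k,\qquad \|\mathbf N^k\|\le\frac{B\varrho^k}{4\gamma}.
$$
Suppose that this holds up to time $k$. Since $F(0)=0$, we have $\|F(x)\|\le\sqrt nL\|x\|$, and hence $\|x-\frac\eta nF(x)\|^2\le(1-\epsilon)\|x\|^2$. Also $\|g^k-F(\bar x^k)\|\le L\|\mathbf N^k\|$. Therefore
$$
\|\bar x^{k+1}\|\le(1-\epsilon/2)\|\bar x^k\|+\epsilon\gamma\|\mathbf N^k\|\le B\varrho^{k+1}.
$$
Next, $|g_j^t|\le\frac54LB\varrho^t$ for $t\le k$, and $\varrho-q_l\ge\theta_l/4$. By (16) and Lemma 4,
$$
\|\mathbf N^{k+1}\|\le\varrho^{k+1}\big(\|\mathbf N^0\|+5\eta L\Phi B\big)\le\frac{B\varrho^{k+1}}{4\gamma}.
$$
This completes the induction, and $T\le4/\epsilon$. ∎

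With constraints, the projection acts on a player's own estimate and not on the average. We show that the resulting error is of lower order when $\gamma$ is large.

**Theorem 5.** Let Assumptions 1 and 2 hold, with arbitrary closed intervals $\Omega_i$. There is $\gamma_0$, bounded by a fixed polynomial in $n$ and $\Phi$, such that for $\gamma\ge\gamma_0$ GRANE with the parameters (15) has $T\le240\,n\gamma^2\Phi$.

*Proof.* In this proof $O(\cdot)$ hides factors polynomial in $n$ and $\Phi$ and independent of all other data.

Put $F^*=F(0)$, $d_j^k=F_j(x_{(j)}^k)$ and $f^k=d^k-F^*$. The equilibrium condition says that $F_j^*a\ge0$ for $a\in\Omega_j$. Since $Q$ is stochastic, all rows of $\mathbf x^k$ and of $Q\mathbf x^k$ stay in $\Omega$. Hence $\bar x^k\in\Omega$, and $g_j^k$ lies between $0$ and $d_j^k$.

Call $k$ a *contact* of player $j$ if $g_j^k\ne d_j^k$. At a contact, $\mathbf x_{jj}^{k+1}$ is the lower endpoint of $\Omega_j$ if $d_j^k>0$, and the upper endpoint if $d_j^k<0$. The $j$th column $\mathbf N_j^k$ of $\mathbf N^k$ satisfies
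$$
\|\mathbf N_j^{k+1}\|\le q_2\|\mathbf N_j^k\|+\eta|g_j^k|,\qquad (1-q_2)^{-1}\le2\Phi.\tag{17}
$$

Let $R=\|\mathbf x^0\|/\sqrt n$ and $K=\lceil4/\epsilon\rceil=O(\gamma^2)$. Fix $K'\le K$ and suppose that $\|\bar x^k\|\le2R$ for all $k<K'$. This is true for $K'=1$. Below, gradients are considered at times $k<K'$ and disagreements at times $k\le K'$. Note that $|f_j^k|\le2LR+L\|\mathbf N^k\|$.

(i) *The disagreement.* Put $\mathcal N=\sum_k\|\mathbf N^k\|$. Call player $j$ *heavy* if $|F_j^*|>2LR$, and *light* otherwise. A light player has $|g_j^k|\le4LR+L\|\mathbf N^k\|$.

For a heavy player we assume $F_j^*>0$, as the other sign is symmetric. Then $\Omega_j$ has lower endpoint $0$, and $g_j^k\ge-L\|\mathbf N^k\|$. By (16), $\sum_kg_j^k\le nR/\eta$. Hence
$$
\sum_k|g_j^k|\le nR/\eta+2L\mathcal N .\tag{18}
$$

So $g^k=\hat g^k+\tilde g^k$, where $|\hat g_j^k|\le4LR$ and $\sum_k\|\tilde g^k\|=O(R/\eta+L\mathcal N)$. Applying Lemma 4 with $\varrho=1$ to $\hat g$ gives
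$$
\|\mathbf N^k\|\le\frac R{5\gamma}+\xi^k,\qquad \xi^k=q_2^k\|\mathbf N^0\|+\eta\sum_{t<k}q_2^{k-1-t}\|\tilde g^t\|.\tag{19}
$$
Here $\sum_k\xi^k=O(R+\mathcal N/\gamma)$, and so $\mathcal N=O(\gamma R+\mathcal N/\gamma)$. For $\gamma\ge\gamma_0$ we conclude that
$$
\mathcal N=O(\gamma R),\qquad \sum_k\xi^k=O(R),\qquad \max_k\|\mathbf N^k\|=O(R),\qquad \eta\sum_k\|g^k\|=O(\gamma R).\tag{20}
$$
In particular, $|f_j^k|=O(LR)$. For a heavy player, (17) and (18) also give $\sum_k\|\mathbf N_j^k\|=O(R)$.

(ii) *The projection error.* Let $\ell_j^k=\max\{0,(f_j^k-g_j^k)\bar x_j^{k+1}\}$. We claim that
$$
\sum_k\ell_j^k=O(LR^2).\tag{21}
$$
Outside contacts, $f_j^k-g_j^k=-F_j^*$ and $\ell_j^k=0$.

Let $j$ be heavy. At a contact with $d_j^k<0$ we have $g_j^k\ge d_j^k>f_j^k$, so $\ell_j^k=0$. At a contact with $d_j^k>0$ we have $g_j^k\ge0$ and $\mathbf x_{jj}^{k+1}=0$, so $\ell_j^k\le|f_j^k|\,\|\mathbf N_j^{k+1}\|$. This proves (21) for heavy players.

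Let $j$ be light. Then $|d_j^k|=O(LR)$, and (17) gives $\|\mathbf N_j^k\|=O(q_2^kR+R/\gamma)$. At a contact, $(d_j^k-g_j^k)\mathbf x_{jj}^{k+1}\le0$ because $0\in\Omega_j$. Therefore
$$
(f_j^k-g_j^k)\bar x_j^{k+1}\le(d_j^k-g_j^k)(\bar x_j^{k+1}-\mathbf x_{jj}^{k+1})\le|d_j^k|\,\|\mathbf N_j^{k+1}\| .
$$

Split time into maximal intervals $I$ on which either $d_j^k\ge0$ throughout or $d_j^k<0$ throughout. Let $k_I$ be the first contact in $I$, if there is one. During the rest of $I$, the average $\bar x_j^k$ moves monotonically toward the endpoint $\mathbf x_{jj}^{k_I+1}$ and cannot pass it. By (16),
$$
\eta\sum_{k\in I,\,k>k_I}|g_j^k|\le n\|\mathbf N_j^{k_I+1}\|.
$$
Together with (17), this gives $\sum_{k\in I,\,k\ge k_I}\|\mathbf N_j^{k+1}\|=O(\|\mathbf N_j^{k_I+1}\|)$. Hence
$$
\sum_{k\in I}\ell_j^k=O\big(q_2^{k_I}R+R/\gamma\big)\max_{k\in I}|d_j^k| .
$$

The times $k_I$ are distinct, so the terms with $q_2^{k_I}$ sum to $O(LR^2)$. The sign of $d_j^k$ changes between consecutive intervals, so
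$$
\sum_I\max_{k\in I}|d_j^k|\le|d_j^0|+\sum_{k<K'-1}|d_j^{k+1}-d_j^k|\le|d_j^0|+L\sum_k\big(\|\mathbf N^k\|+\eta\|g^k\|\big)=O(\gamma LR).
$$
This proves (21) for light players.

(iii) *Contraction.* From (16),
$$
\begin{aligned}
\|\bar x^{k+1}\|^2&=\|\bar x^k\|^2-\frac{2\eta}n\langle g^k,\bar x^{k+1}\rangle-\frac{\eta^2}{n^2}\|g^k\|^2\\
&\le\|\bar x^k\|^2-\frac{2\eta}n\langle f^k,\bar x^k\rangle+\frac{\eta^2}{n^2}\|f^k\|^2+\frac{2\eta}n\sum_j\ell_j^k ,
\end{aligned}
$$
where we used $2\langle f^k,g^k\rangle-\|g^k\|^2\le\|f^k\|^2$. Assumption 1 gives
$$
\langle f^k,\bar x^k\rangle\ge\mu\|\bar x^k\|^2-L\|\mathbf N^k\|\|\bar x^k\|,\qquad \|f^k\|^2\le L^2\big(n\|\bar x^k\|^2+\|\mathbf N^k\|^2\big).
$$
Using (19) and $\frac25R\|\bar x^k\|\le\frac45\|\bar x^k\|^2+\frac1{20}R^2$, we get
$$
\|\bar x^{k+1}\|^2\le(1-\epsilon)\|\bar x^k\|^2+\frac{\epsilon R^2}{20}+\chi^k,
$$
where $\chi^k=4\epsilon\gamma R\xi^k+(\epsilon\gamma)^2\|\mathbf N^k\|^2+\frac{2\eta}n\sum_j\ell_j^k$. By (20) and (21), $\sum_k\chi^k=O(R^2/\gamma)$, which is at most $R^2/20$ for $\gamma\ge\gamma_0$. Thus
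$$
\|\bar x^{K'}\|^2\le\big((1-\epsilon)^{K'}+0.1\big)R^2\le4R^2.
$$
By induction, all the estimates above hold for every $K'\le K$.

There are at least $1/\epsilon$ integers $k\in[3/\epsilon,K]$, and each has $\|\bar x^k\|^2\le0.15R^2$. One of them has $\|\mathbf N^k\|\le\epsilon\mathcal N=O(R/\gamma)$. For this $k$ and $\gamma\ge\gamma_0$,
$$
\|\mathbf x^k\|^2=n\|\bar x^k\|^2+\|\mathbf N^k\|^2\le\tfrac14\|\mathbf x^0\|^2.
$$
The error is thus halved within $K$ steps, and it is $O(\|\mathbf x^0\|)$ in between. Repeating the argument gives $T\le K/\ln2\le240\,n\gamma^2\Phi$. ∎

### D. Discussion

Let $T^*$ be the worst-case time constant of GRANE over the games in Assumption 1, minimized over $\alpha$ and $h$. Under Assumptions 2 and 3,
$$
\frac{c}{M^4}\,n\gamma^2\Phi\le T^*\le240\,n\gamma^2\Phi .
$$
This holds for $\gamma\ge CM^3$ on the class of unconstrained games, and for $\gamma\ge\max\{CM^3,\gamma_0\}$ when constraints are allowed. The same lower bound holds for (2)–(4) and the extragradient method. In these regimes they can gain at most a factor $O(M^4)$ over GRANE, and the exponent of $\gamma$ cannot be lowered below two.

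For general strongly monotone games, this settles how $n$, $\gamma$ and the graph enter the rate of GRANE. The factor $n$ is necessary, and the three contributions multiply. Since $\Phi\ge\sqrt{n-1}/2$, even the best sparse network costs $n^{3/2}\gamma^2$ up to logarithms. By Theorem 1, the obstruction lies in the augmented mapping, so a sharper estimate of its monotonicity constant cannot remove it.

The lower bounds concern the stated methods, with a common gain and parameters chosen from $W$, $\mu$ and $L$. The hard game may depend on these parameters. The bounds do not cover all communication protocols. For example, players who relay every action through the whole network between gradient evaluations can run the centralized method of [2], whose dependence on $\gamma$ is linear. Also, the estimates in [5], [6] can be better than ours on the subclass of games in which the Lipschitz constant of $F$ is much smaller than $\sqrt nL$.

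## V. Examples

Consider the torus of fixed dimension $d$ and side $\ell$, with $n=\ell^d$ and link weights $1/(4d)$. By symmetry, $M=1$. The nonzero eigenvalues of $\mathcal L$ are of order $\|a\|^2/\ell^2$, where $a$ ranges over the nonzero integer vectors in $(-\ell/2,\ell/2]^d$. Hence $\Phi^2$ is of order $\ell^4\sum_{r\le\ell}r^{d-5}$.

For expanders with link weights bounded below, $r_i\le1/\theta_2=O(1)$. So $\Phi=\Theta(\sqrt n)$ and $M=O(1)$.

In all these cases our bounds agree up to constants, in the ranges of $\gamma$ given in Section IV-D.

| Network | Earlier bound $n^2\gamma^2/\theta_2$ | Order of $T^*$ |
|---|---|---|
| Cycle | $n^4\gamma^2$ | $n^3\gamma^2$ |
| Torus, $d=2$ | $n^3\gamma^2$ | $n^2\gamma^2$ |
| Torus, $d=3$ | $n^{8/3}\gamma^2$ | $n^{5/3}\gamma^2$ |
| Torus, $d=4$ | $n^{5/2}\gamma^2$ | $n^{3/2}\sqrt{\log n}\,\gamma^2$ |
| Torus, $d\ge5$ | $n^{2+2/d}\gamma^2$ | $n^{3/2}\gamma^2$ |
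| Bounded-degree expander | $n^2\gamma^2$ | $n^{3/2}\gamma^2$ |

Thus GRANE has the same order of worst-case time constant on a five-dimensional torus as on an expander, although the spectral gap of the torus vanishes as $n^{-2/5}$.

## VI. Conclusion

We have shown that optimally tuned GRANE has worst-case time constant of order $n\gamma^2\|\mathcal L^\dagger\|$, up to a factor $O(\log^4n)$, for sufficiently large $\gamma$ on networks with link weights bounded below. There is no logarithmic loss on tori and expanders. Acc-GRANE and the later proximal-point and accelerated direct methods obey the same lower bound. It remains open to close the gap on irregular networks, to extend the lower bound to dense networks and player-dependent gains, and to determine the rate in constrained games with moderate $\gamma$.
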